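# The Limits of Doing No Harm under Bipartite Network Interference: Sharp Thresholds for Fair Policies with Indivisible Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scrubber is either installed on a power plant or not, and its effects reach every subgroup living downwind. Kim, Nethery, Chen and Bargagli-Stoffi (2026) propose choosing the Pareto optimal policy with the least welfare disparity. We determine how well this can be done over all affordable 0/1 allocations to $J$ plants. We assume i.i.d. plant-level effects and costs with a regular density, fixed numbers of subgroups and binding budgets, and a population frontier that passes through equal benefits.

First, the least disparity of a Pareto optimal allocation has order $\log J/J^2$, and we identify its limit law. Second, with sufficiently accurate effect estimates, the weighted-sum program of Kim et al. has a sharp threshold at a slack of order $\log^2J/J^2$. At this scale, its output is Pareto optimal with high probability below an explicit constant and dominated above it. Third, suppose the estimates have independent Gaussian errors of size $n^{-1/2}$. There is then an explicit critical sample size of order $J^2/\log^2J$. Above it, the program finds a Pareto optimal allocation with disparity at most $1/J$ with high probability. Below it, every procedure fails with high probability.

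*Keywords: Causal Inference; Fairness; Pareto Optimality; Lower Bounds; Random Integer Programs; Poisson Limits*

## 1 Introduction

### 1.1 Motivation

Emission controls are installed at a limited number of sources, while their health effects are spread over many communities. A regulator cannot direct a scrubber's benefit to a single subgroup. Equity must come from the combination of plants that is treated.

Kim et al. (2026) formalize this problem under bipartite network interference (BNI). They read "first do no harm" as Pareto optimality and minimize the disparity between subgroups subject to it. Their policies may be fractional, and fractional policies can equalize benefits exactly. What is built, however, is a set of scrubbers. We ask how equal the benefits of an undominated set can be, and how much data is needed to find such a set.

### 1.2 Related Work

Viviano and Bradic (2024) introduced fair policy targeting, with upper and lower bounds of order $n^{-1/2}$ on the regret in unfairness. Kim et al. (2026) adapt the method to BNI, using the A-learning estimator of Kim et al. (2024). Both papers describe the frontier through weighted sums of subgroup welfares and allow a slack of order $n^{-1/2}$. It is classical that weighted sums can miss Pareto optima of a nonconvex class (Ehrgott, 2005). Neither paper determines the resulting loss in fairness, or when the output is itself undominated.

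The closest mathematical work concerns random integer programs. Lueker (1982), Dyer and Frieze (1989) and Borst et al. (2020) bound their integrality gap by $O(\log^2J/J)$. From this literature we borrow the reduced-cost identity (1), the restriction to nearly marginal items, and the exponential-moment count of cheap subsets. In smoothed models, the expected number of Pareto optima is $O(J^2)$ for two objectives (Beier et al., 2023) and $O(J^{2g})$ for $g+1$ objectives (Moitra and O'Donnell, 2010). These counts neither locate the fairest Pareto optimum nor address learning it. Our Poisson limit uses the factorial-moment and rank argument of Borgs et al. (2005) for number partitioning, applied to a tilted measure.

### 1.3 Contribution and Organization

We prove a limit law for the least disparity on the frontier (Theorem 1), a sharp threshold for the slack (Theorem 2), and a sharp lower bound for all learning procedures in a Gaussian error model (Theorem 3). The common mechanism is that an allocation can fall a certain distance short of the fractional optimum before it becomes dominated. Meeting the budget, reducing disparity and estimating effects each use up a computable part of that distance.

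Section 2 gives the setup, Section 3 the results, and Section 4 an example. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Setup

There are $J$ intervention units (plants), subgroups $s=0,\dots,g$ with $g\ge1$, and $m\ge0$ budgets. Put $d=g+m$. The application of Kim et al. (2026) has $g=m=1$.

Under their linear exposure model, treating plant $j$ changes the mean outcome of subgroup $s$ by $\mathtt{TotalEffect}_j(s)/J$. Smaller outcomes are better, so we call $b_{js}=-\mathtt{TotalEffect}_j(s)$ the benefit. The costs $c_j\in[0,\infty)^m$ are known. Define
$$\Pi=\Big\{\pi\in\{0,1\}^J:\sum_j\pi_jc_j\le J\bar c\Big\},\qquad B_s(\pi)=\sum_j\pi_jb_{js},\qquad W_s=-B_s/J,$$
and $\mathtt{Disparity}(\pi)=\max_sW_s(\pi)-\min_sW_s(\pi)$. An allocation is *dominated* if another member of $\Pi$ gives every subgroup at least as much benefit and some subgroup more. Otherwise it is *Pareto optimal*.

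Let $D_s=B_0-B_s$. We view $D=(D_1,\dots,D_g)$ as a vector in $\mathbb R^g$, with $D_0=0$ in products with welfare weights. Then $\|D\|:=J\cdot\mathtt{Disparity}$ defines a norm. The unspent budget is $U(\pi)=J\bar c-\sum_j\pi_jc_j$.

Limits are taken as $J\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ do not depend on $J$.

### 2.1 Modeling Assumptions

Write $u_j=b_{j0}$, $\zeta_j=((b_{j0}-b_{js})_{s=1}^g,c_j)\in\mathbb R^d$ and $\bar\zeta=(0,\bar c)$. For $\lambda=(\nu_1,\dots,\nu_g,\mu)$ and $\nu_0=1-\sum_{s\ge1}\nu_s$, the net benefit of plant $j$ is $u_j-\lambda\cdot\zeta_j=\nu\cdot b_j-\mu\cdot c_j$.

**(P1)** *Random plants.* The $(u_j,\zeta_j)$ are i.i.d. with a fixed, bounded, compactly supported density $f$.

**(P2)** *Equal benefits are efficient in the population.* Some $\lambda^*$, with strictly positive weights $\nu=(\nu_0,\dots,\nu_g)$ and prices $\mu$, satisfies $\mathbb E[\zeta_j\mathbf 1\{u_j>\lambda^*\cdot\zeta_j\}]=\bar\zeta$.

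**(P3)** *Regular margin.* The map sending $(r,\lambda,w)$ to the function $z\mapsto f(r+\lambda\cdot z,z+w)$ in $L^1(\mathbb R^d)$ is Lipschitz near $(0,\lambda^*,0)$. Moreover $\rho:=\int f(\lambda^*\cdot z,z)\,dz>0$.

Independence in (P1) holds when plants are sampled independently and transport weights and costs are fixed functions of the covariates. The density expresses the non-separability of BNI: every plant affects every subgroup. Assumption (P2) says that a cost-benefit rule spends the budgets and equalizes benefits. In (P3), $\rho$ is the density of net benefit at zero. The Lipschitz condition holds for Lipschitz $f$, and for the uniform law on a polytope whose interior meets the hyperplane $u=\lambda^*\cdot\zeta$.

## 3 Fair Policy Learning with Indivisible Interventions

The oracle value of the fair policy problem is
$$\mathtt{Disparity}^*=\min\{\mathtt{Disparity}(\pi):\pi\in\Pi\text{ is Pareto optimal}\}.$$

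We measure allocations against the fractional solution. Let $\lambda^\circ$, with weights $\nu^\circ$ and prices $\mu^\circ$, minimize the dual objective
$$\Psi_J(\lambda)=J\lambda\cdot\bar\zeta+\sum_j(u_j-\lambda\cdot\zeta_j)_+ .$$
By Lemma A.1, whp the minimizer is unique and close to $\lambda^*$. Put $V=\Psi_J(\lambda^\circ)$, $r_j=u_j-\lambda^\circ\cdot\zeta_j$, $\pi_j^\circ=\mathbf 1\{r_j>0\}$ and $I=\{j:r_j=0\}$.

**Definition (Depth).** The depth of $\pi\in\Pi$ is
$$L(\pi)=V-\nu^\circ\cdot B(\pi)=\sum_{j\notin I}\big[(r_j)_+-\pi_jr_j\big]+\mu^\circ\cdot U(\pi).\tag{1}$$

Whp every term on the right is nonnegative. Depth and $D$ determine the benefits:
$$B_s=V-L+\nu^\circ\cdot D-D_s.\tag{2}$$
Our results are stated in terms of
$$\kappa=\sum_{k\ge1}k^{-2},\qquad \tau=\frac{\log^2J}{4\kappa\rho J},\qquad \gamma_a=m+ga.$$

### 3.1 Optimization via Weighted Sums

Let $\hat b_j$ estimate $b_j$, and use hats for quantities computed from the estimates. Take a grid of weight vectors that comes within $O(1/J)$ of every point of the simplex. Given a slack $\epsilon\ge0$, call $\pi\in\Pi$ *admitted* if some grid point $\nu'$ satisfies
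$$\nu'\cdot\hat W(\pi)\le\min_{\pi'\in\Pi}\nu'\cdot\hat W(\pi')+\epsilon .$$
Let $\hat\pi_\epsilon$ minimize estimated disparity among admitted allocations. This is the program of Kim et al. (2026), with the budget included in the policy class. They use $\sqrt n$ grid points and a slack proportional to $n^{-1/2}$, where $n$ is the number of outcome units.

### 3.2 Theoretical Results

We use two alternative **Estimation Assumptions**.

**(Est1)** *Arbitrary errors.* $\max_j|\hat b_j-b_j|=O_p(n^{-1/2})$. The errors may depend on one another and on the plants.

**(Est2)** *Independent Gaussian errors.* $\hat b_j=b_j+n^{-1/2}\xi_j$, where the $\xi_j$ are i.i.d. $N(0,\Omega)$, independent of the plants, with $\Omega$ positive definite. The limit
$$v=\lim\frac{2\kappa\rho^2(\nu^\top\Omega\nu)J^2}{n\log^2J}\in(0,\infty]$$
exists.

A *procedure* is a possibly randomized map from $(\hat b_j,c_j)_{j\le J}$ to $\Pi$. It may use $f$ and $\Omega$. Under (Est2), the *estimated depth* is the right side of (1) with $r_j$ replaced by $\tilde r_j=r_j+n^{-1/2}\nu^\circ\cdot\xi_j$.

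**Lemma 1 (Depth, Disparity and Domination).** *Assume (P1)–(P3). Let $\tilde L$ be either $L$ or, under (Est2) with $v<\infty$, the estimated depth. For fixed $a,\eta>0$, the following hold whp.*

*(a) Each orthant of $\mathbb R^g$ contains $D(\pi)$ for some $\pi\in\Pi$ with $\tilde L(\pi)\le(\gamma_a^2+\eta)\tau$ and $J^{-a}\le|D_s(\pi)|\le J^{-a+\eta}$ for all $s\ge1$.*

*(b) Every $\pi\in\Pi$ has $\tilde L(\pi)\ge(m^2-\eta)\tau$. If $\|D(\pi)\|\le J^{-a}$, then $\tilde L(\pi)\ge(\gamma_a^2-\eta)\tau$.*

*(c) Every $\pi\in\Pi$ with $\|D(\pi)\|\le1$ and $L(\pi)\ge(d^2+\eta)\tau$ is dominated.*

*(d) Suppose $\eta<a$, and fix $0<\gamma'<d-(g+1)\eta$. Every $\pi\in\Pi$ with $\|D(\pi)\|\le J^{-a+\eta}$, $\tilde L(\pi)\le(\gamma_a+\eta)^2\tau$ and $L(\pi)\le\gamma'^2\tau$ is Pareto optimal.*

The proof is in Appendix A.3. It rests on a count of about $J^\gamma$ allocations whose reduced cost, the sum in (1), is at most $\gamma^2\tau$. The next lemma, proved in Appendix A.4, shows that estimation adds the same depth whichever procedure is used.

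**Lemma 2 (Depth Added by Estimation).** *Assume (P1)–(P3) and (Est2) with $v<\infty$, and let $\tilde L$ be the estimated depth. For every procedure $\hat\pi$ and constant $M$,*
$$\big|L(\hat\pi)-\tilde L(\hat\pi)-v\tau\big|\;\mathbf 1\{\min(L(\hat\pi),\tilde L(\hat\pi))\le M\tau\}=o_p(\tau).$$

Our first theorem is a floor that no amount of data can lower.

**Theorem 1 (Least Disparity on the Pareto Frontier).** *Assume (P1)–(P3). Consider a Poisson process on $\mathbb R^{g+1}$ with intensity $e^{-\nu\cdot\beta}d\beta$. Let $\Xi$ be the least value of $\max_s\beta_s-\min_s\beta_s$ over its coordinatewise maximal points. Then $0<\Xi<\infty$ almost surely, and*
$$\frac{2\kappa\rho}{d}\,\frac{J^2}{\log J}\;\mathtt{Disparity}^*\ \Rightarrow\ \Xi .$$
*For two subgroups,*
$$\mathbb P(\Xi>t)=\frac{\nu_1^2e^{-2\nu_0t}-\nu_0^2e^{-2\nu_1t}}{\nu_1-\nu_0},$$
*read as $(1+t/2)e^{-t}$ when $\nu_0=\nu_1$.*

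The proof is in Appendix A.5. We turn next to the weighted-sum program.

**Theorem 2 (Sharp Threshold for the Slack).** *Assume (P1)–(P3) and $J\epsilon/\tau\to\alpha\in[0,\infty)$. Define $a\ge0$ by $\gamma_a^2=m^2+\alpha$. Suppose that either*

- *(Est1) holds and $n\ge J^{2+2a}$, in which case we set $v=0$; or*
- *(Est2) holds with $v<\infty$, and $0<a<1/2$.*

*Then $\mathtt{Disparity}(\hat\pi_\epsilon)=J^{-1-a+o_p(1)}$. If $\alpha>0$, then*
$$\mathbb P(\hat\pi_\epsilon\text{ is Pareto optimal})\to\begin{cases}1,&\alpha+v<d^2-m^2,\\0,&\alpha+v>d^2-m^2.\end{cases}$$

The proof is in Appendix A.6. Slack and estimation error draw on one allowance, $d^2-m^2$. The following theorem shows that no other procedure avoids this trade-off.

**Theorem 3 (Lower Bound for All Procedures).** *Assume (P1)–(P3) and (Est2), and fix $a\ge0$. Say that a procedure succeeds if its output is Pareto optimal and has disparity at most $J^{-1-a}$.*

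*(i) If $\gamma_a^2+v>d^2$, the success probability of every procedure tends to zero.*

*(ii) If $\gamma_a^2+v<d^2$ and $a<1/2$, then $\hat\pi_\epsilon$ succeeds whp for a suitable slack.*

*In particular, the sharp threshold for disparity at most $1/J$ is*
$$n_c=\frac{2\kappa\rho^2\,\nu^\top\Omega\nu}{d^2-m^2}\cdot\frac{J^2}{\log^2J}.$$

The proof is in Appendix A.7. Finally, substitution into Theorems 1 and 2 shows how far a root-$n$ guarantee can be strengthened.

**Corollary 1 (Root-$n$ Disparity).** *Assume (P1)–(P3) and (Est1).*

*(i) If $n=\lceil J^{2+2a}\rceil$ with $0<a<1$, the slack $\epsilon=(\gamma_a^2-m^2)\tau/J$ yields an allocation that is Pareto optimal whp and has disparity $n^{-1/2+o_p(1)}$.*

*(ii) If $n\gg J^4/\log^2J$, then $\sqrt n\,\mathtt{Disparity}^*\to\infty$ in probability.*

*(iii) If $n=J^4$ and $\epsilon$ is a constant multiple of $n^{-1/2}$, then $\mathtt{Disparity}(\hat\pi_\epsilon)-\mathtt{Disparity}^*=n^{-1/4+o_p(1)}$.*

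The regret bound of Kim et al. (2026) takes weighted-sum optimizers as its benchmark. Part (iii) shows that, for 0/1 allocations, it does not extend to the full Pareto frontier.

## 4 An Example

Let $g=m=1$, and let $b_{j0},b_{j1},c_j$ be independent and uniform on $[0,1]$. Take $\bar c=7/48$, about 29% of the cost of treating every plant. The rule "treat if $(b_{j0}+b_{j1})/2>c_j$" verifies (P2), and $\rho=1$. Theorem 1 gives
$$\mathbb P\Big(\mathtt{Disparity}^*>\frac{t\log J}{\kappa J^2}\Big)\to(1+t/2)e^{-t}.$$
With known effects and slack $\alpha\log^2J/(4\kappa J^2)$, the program has disparity $J^{-\sqrt{1+\alpha}+o_p(1)}$. Whp it is Pareto optimal for $0<\alpha<3$ and dominated for $\alpha>3$. Slack is therefore useful even without estimation error: it can reduce disparity by a factor of almost $J$ while doing no harm. Under (Est2) with identity covariance, $n_c=\kappa J^2/(3\log^2J)$.

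## 5 Discussion

With indivisible interventions, the number of plants limits both attainable fairness and the ability to learn an undominated allocation. In the Gaussian model, a retuned version of the program of Kim et al. (2026) reaches the statistical threshold with the exact constant.

The results have several limitations. They concern the class of all affordable allocations, and (P2) excludes frontiers that stay away from equal benefits. Assumption (Est2) is a benchmark. A parametric A-learning estimator has errors that are dependent across plants, so Theorem 3 does not apply to it, although Theorem 2 does whenever (Est1) holds with $n\ge J^{2+2a}$. Finally, the limits are driven by about $\log J$ marginal plants, so convergence may be slow. We make no finite-sample claim.

## Appendix A: Proofs

### A.1 Marginal Plants

Put $e_J=J^{-1/2}\log J$ and $\delta=\log^3J/J$. The *core* is $\mathcal C=\{j\notin I:|r_j|\le\delta\}$, and the *mark* of $j\in\mathcal C$ is $z_j=-\operatorname{sign}(r_j)\zeta_j$.

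By (1), an allocation of depth $O(\tau)$ agrees with $\pi^\circ$ outside $I\cup\mathcal C$. Encode such an allocation by $\omega=(\pi_j)_{j\in I}$ and $x=(|\pi_j-\pi_j^\circ|)_{j\in\mathcal C}$. Then
$$(D,-U)=w(x,\omega):=w_\omega+\sum_{j\in\mathcal C}x_jz_j,\qquad w_\omega=\sum_j\pi_j^\circ\zeta_j-J\bar\zeta+\sum_{j\in I}\omega_j\zeta_j .$$
We call the $w_\omega$ *offsets*. The *environment* consists of $I$, $(u_j,\zeta_j)_{j\in I}$, $w_0$, $\mathcal C$ and $(|r_j|)_{j\in\mathcal C}$. Define
$$\phi(z)=\frac{f(\lambda^*\cdot z,z)+f(-\lambda^*\cdot z,-z)}{2\rho}.$$
This is a bounded, symmetric, compactly supported density. Let $\Sigma$ be its covariance.

### A.2 Helper Lemmas

**Lemma A.1 (Decoupling).** *Assume (P1)–(P3).*

*(i) Whp $\lambda^\circ$ is unique, $|\lambda^\circ-\lambda^*|\le e_J$ and $|I|=d$.*

*(ii) Whp the offsets are bounded by $C$, and their pairwise distances and the absolute values of all their coordinates are at least $\log^{-d-1}J$.*

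*(iii) With $N(t)=\#\{j\in\mathcal C:|r_j|\le t\}$, we have $\sup_{0\le t\le\delta}|N(t)-2\rho Jt|/(Jt+\log J)\to0$ in probability.*

*(iv) Up to $o(1)$ in total variation, the marks are i.i.d. with density $\phi$ given the environment.*

*Proof.* **Prices.** A subgradient of $\Psi_J/J$ is $\bar\zeta-J^{-1}\sum_j\zeta_j\mathbf 1\{u_j>\lambda\cdot\zeta_j\}$. Halfspaces form a VC class, so this is uniformly within $O_p(J^{-1/2})$ of its mean. By (P2) and (P3), the mean is $\rho\Sigma(\lambda-\lambda^*)+O(|\lambda-\lambda^*|^2)$. Whp the subgradient therefore points strictly outward on the sphere of radius $e_J$ about $\lambda^*$, and the minimizers form a nonempty polytope in that ball.

A vertex of this polytope is the solution $\lambda_I$ of $u_j=\lambda\cdot\zeta_j$, $j\in I$, for some set $I$ of size $d$. For each such set, define $r_j,\mathcal C,w_0$ using $\lambda_I$. Almost surely $r_j\ne0$ off $I$, so
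$$\partial\Psi_J(\lambda_I)=-w_0-\sum_{j\in I}[0,1]\zeta_j .$$
Given the plants in $I$ and the signs of the other $r_j$, the vector $w_0$ has a density provided some sign is positive. Whp some sign is positive for every $\lambda$ in the ball. Hence the events
$$A_I=\Big\{|\lambda_I-\lambda^*|\le e_J,\ -w_0\in\sum_{j\in I}(0,1)\zeta_j\Big\}$$
have a union of probability $1-o(1)$. On $A_I$, zero is interior to the subdifferential and the minimizer is unique. The events are thus almost surely disjoint, and (i) follows.

**The density of $w_0$.** Fix $I$. The first condition in $A_I$ forces $|u_j-\lambda^*\cdot\zeta_j|\le Ce_J$ for $j\in I$. Restricted to that condition, the law of $(\zeta_j)_{j\in I}$ has density at most $Ce_J^d$.

Condition on such data for $I$, on $\mathcal C$ and its data, and on the set $\{j:r_j>\delta\}$. Except with probability $O(J^{-d-1})$, that set has at least $cJ$ members and $|\mathcal C|\le\log^4J$. Its vectors $\zeta_j$ are conditionally i.i.d. with uniformly bounded density and support. Their characteristic function therefore satisfies $|\chi(t)|\le e^{-c\min(|t|^2,1)}$ and $\int|\chi|^2\le C$. By Fourier inversion, their sum has a density $G$ with
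$$G\le CJ^{-d/2},\qquad |G(y)-G(y')|\le C(1+|y-y'|)J^{-(d+1)/2}.$$
The core contributes $O(\log^4J)$ to $w_0$. On the bounded set allowed by $A_I$, the conditional density of $w_0$ is thus at most $CJ^{-d/2}$ and equals
$$G(J\bar\zeta)+O(J^{-(d+1)/2}\log^4J).\tag{A.1}$$

**Summing over $I$.** Note that $\binom Jd e_J^dJ^{-d/2}\le\log^dJ$. A violation of (ii) confines either $w_0$ or $(\zeta_j)_{j\in I}$ to a set of volume $O(\log^{-d-1}J)$. Its probability is therefore $O(1/\log J)$.

Given only the plants in $I$, the count $N(t)$ is binomial with mean $(2\rho+o(1))Jt$, uniformly for $t\le\delta$. Apply Chernoff's bound at the multiples of a small constant times $\log J/J$, and use monotonicity in between. The supremum in (iii) then exceeds a fixed positive number with probability $O(J^{-c})$. Multiplying by $C\log^dJ$ proves (iii).

Given $|r_j|=r\le\delta$, the mark has density proportional to $f(-r+\lambda_I\cdot z,z)+f(r-\lambda_I\cdot z,-z)$. By (P3), its law is within $O(e_J)$ of $\phi$. Replace the density of $w_0$ by the leading term of (A.1), which does not involve the core data. Then replace each mark's law by $\phi$. Summed over $I$, the total variation error is $O(J^{-1/2}\log^{d+5}J)$. The resulting measure has the product form in (iv). ∎

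From now on we treat the marks as conditionally i.i.d. If $x^1,\dots,x^k$ are linearly independent 0/1 vectors, then
$$(w(x^i,\omega^i))_{i\le k}\text{ has joint density at most }\|\phi\|_\infty^k.\tag{A.2}$$
To see this, condition on the marks outside a nonsingular $k\times k$ minor, whose determinant is a nonzero integer. Similarly, for $x\ne0$, every marginal of $w(x,\omega)$ has density at most $C$.

Call a deterministic sequence of real arrays $h=(h_j)$ *regular* if at most $C\log J$ entries are negative, and
$$\#\{j:|h_j|\le t\log J/J\}\big/\log J$$
is at most $C(1+t)$ and tends to $2\rho t$ for every $t>0$. Put $R_h(x)=\sum_j[h_jx_j+(-h_j)_+]\ge0$.

**Lemma A.2 (Poisson Limit).** *Let $h$ be regular and the marks i.i.d. with density $\phi$. Let the $2^d$ offsets be deterministic, bounded, and at distance at least $\log^{-d-1}J$ from zero and from one another.*

*(i) For fixed $\gamma>0$, $\#\{x:R_h(x)\le\gamma^2\tau\}\le J^{\gamma+o(1)}$.*

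*(ii) For fixed $a>0$, there are $\theta\sim2\kappa\rho J/(\gamma_a\log J)$ and $y_0\sim\theta\gamma_a^2\tau$ with the following property. Let $T$ multiply the first $g$ coordinates by $\theta^a$ and the last $m$ by $\theta$. Every subsequence has a further subsequence along which the points*
$$(y,w)=\big(\theta R_h(x)-y_0,\ Tw(x,\omega)\big)$$
*converge in law, on bounded sets, to a mixed Poisson process with intensity $\Lambda e^y\,dy\,dw$. The random variable $\Lambda$ is bounded and strictly positive.*

*(iii) For $a=1$, fixed $M$ and integers $K\ge1$, the expected number of points with $y\le-K$ and $|w|\le M|y|$ is at most $C\sum_{i\ge K}i^de^{-i}$ for large $J$.*

*Proof.* **1. Tilting.** For $\theta\asymp J/\log J$, put $\ell=2\rho J/\theta$ and $t_j=\theta|h_j|$. Regularity gives
$$\ell^{-1}\sum_jF(t_j)\to\int_0^\infty F(t)\,dt\tag{A.3}$$
for continuous, exponentially decaying $F$. Let $Z=\prod_j(1+e^{-t_j})$ and $Q(x)=e^{-\theta R_h(x)}/Z$. Under $Q$, the $x_j$ are independent Bernoulli variables with means $p_j=(1+e^{\theta h_j})^{-1}$. By (A.3),
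$$\log Z\sim\kappa\ell/2,\qquad y_0:=\mathbb E_Q[\theta R_h]\sim\kappa\ell/2,\qquad \operatorname{Var}_Q(\theta R_h)\sim\kappa\ell,\qquad \sum_jp_j(1-p_j)\sim\ell/2 .$$
The count in (i) is at most $Ze^{\theta\gamma^2\tau}$. Taking $\theta=2\kappa\rho J/(\gamma\log J)$ proves (i).

For (ii), use the intermediate value theorem to choose $\theta\sim2\kappa\rho J/(\gamma_a\log J)$ with
$$Ze^{y_0}=\theta^{\gamma_a}\ell^{(d+1)/2}.\tag{A.4}$$
This is possible because the logarithms of the two sides are asymptotic to $\kappa\ell$ and $\gamma_a\log J$. Note that $\det T=\theta^{\gamma_a}$, and that counting measure on $x$ equals $Ze^{y_0}e^yQ$.

**2. A local limit for $y$.** Fix $A\ge1$. The characteristic function of $y$ under $Q$ has squared modulus
$$\prod_j\big[1-2p_j(1-p_j)(1-\cos(t\,t_j))\big].$$
For $|t|\le A$ this is at most $e^{-c\ell t^2}$, using the indices with $t_j\in[1/(2A),1/A]$. Lyapunov's theorem gives $y/\sqrt\ell\Rightarrow N(0,\kappa)$. Let $c_0$ be the density of this normal law at zero.

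Fix a strictly positive integrable $F$ with compactly supported Fourier transform. Inversion and dominated convergence give $\sqrt\ell\,\mathbb E_Q[F(y)e^{ity}]\to c_0\int F(y)e^{ity}dy$ for every $t$. They also give $\sup_t\sqrt\ell\,\mathbb E_QF(y-t)\le C$. By Lévy's continuity theorem,
$$\sqrt\ell\,Q(y\in\cdot)\to c_0\,dy\ \text{ vaguely},\qquad \sup_tQ(t\le y\le t+1)\le C/\sqrt\ell.\tag{A.5}$$

**3. Typical tuples.** For a tuple $x^1,\dots,x^k$ and a nonzero pattern $\sigma\in\{0,1\}^k$, let $n_\sigma$ count the $j$ with $(x_j^1,\dots,x_j^k)=\sigma$. Its mean $\bar n_\sigma$ under $Q^{\otimes k}$ has order $\ell$. Call the tuple *typical* if $|n_\sigma-\bar n_\sigma|\le\ell^{3/4}$ for all such $\sigma$. By Bernstein's inequality, atypical tuples have probability $O(e^{-c\sqrt\ell})$.

Pass to a subsequence on which all $\bar n_\sigma/\ell$ converge, for all $k$, and put $q=\lim\sum_jp_j^2/\ell$. We use the local limit theorem for densities: normalized sums of i.i.d. centered vectors with bounded density and finite covariance have densities converging uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1).

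Group the marks by pattern. Apply this theorem to the $k$ singleton patterns, and the ordinary central limit theorem to the others. For typical tuples, the density of $\ell^{-1/2}(\sum_jx_j^iz_j)_{i\le k}$ then converges uniformly to the Gaussian density with covariance $(\tfrac12\mathrm{Id}+q\mathbf 1\mathbf 1^\top)\otimes\Sigma$. At zero that density equals $\mathbb E[\varphi(\sqrt q\,X)^k]$, where $X\sim N(0,\Sigma)$ and $\varphi$ is the density of $N(0,\Sigma/2)$.

Fix bounded boxes $F_1,\dots,F_k$. Consider the expected number of tuples of distinct pairs $(x^i,\omega^i)$ whose $i$th point lies in $F_i$ for each $i$. By (A.4), (A.5) and boundedness of the offsets, the contribution of typical tuples tends to
$$\mathbb E[\Lambda^k]\prod_{i=1}^k\int_{F_i}e^y\,dy\,dw,\qquad \Lambda=2^dc_0\,\varphi(\sqrt q\,X).\tag{A.6}$$

**4. Atypical tuples.** For large $J$, separation of the offsets forces the $x^i$ in a contributing tuple to be distinct and nonzero. Suppose such a tuple is atypical and has rank $k'$. Choose $k'$ linearly independent members.

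This subtuple is also atypical. That is immediate if $k'=k$. For $k'<k$, suppose it were typical. A 0/1 vector in its span would have coefficients in $\{0,1\}$, because all singleton patterns occur. At most one coefficient could be nonzero, because the all-ones pattern occurs. The span would then contain no further nonzero 0/1 vector, a contradiction.

A subspace of dimension $k'$ contains at most $2^{k'}$ vectors with 0/1 entries, so each subtuple has boundedly many completions. By (A.2) and (A.4), the total contribution of rank $k'$ is at most
$$C(Ze^{y_0})^{k'}e^{-c\sqrt\ell}\,\theta^{-\gamma_ak'}=C\ell^{k'(d+1)/2}e^{-c\sqrt\ell}\to0 .$$
All factorial moments therefore converge to (A.6). These are the moments of the stated process, and they determine its law because $\Lambda$ is bounded. This proves (ii).

**5. The lower tail.** Since $y\ge-y_0$, the region in (iii) has $|w(x,\omega)|=O(\tau)$, which excludes $x=0$. Consider the slice $-i-1<y\le-i$. By (A.5), it contains at most $CZe^{y_0-i}\ell^{-1/2}$ vectors $x$. A typical one satisfies the constraint on $w$ with probability at most $Ci^d\theta^{-d}\ell^{-d/2}$. At most $CZe^{y_0-i}e^{-c\sqrt\ell}$ are atypical, and each of those has probability at most $Ci^d\theta^{-d}$. Use (A.4) and sum over $i$. ∎

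We apply Lemma A.2 conditionally on arrays and offsets that meet its hypotheses in probability. None of our conclusions depends on the law of $\Lambda$, so they hold along the full sequence.

### A.3 Proof of Lemma 1

If $\tilde L=L$, take $h_j=|r_j|$ for $j\in\mathcal C$. This array is regular by Lemma A.1(iii).

For the estimated depth, take $h_j=\operatorname{sign}(r_j)\tilde r_j$. By symmetry, the vectors $\operatorname{sign}(r_j)\xi_j$ are i.i.d. Gaussian given the plants. Conditioning on them leaves the marks i.i.d. Their contribution to $h_j$ has standard deviation asymptotic to $\varsigma=(\nu^\top\Omega\nu/n)^{1/2}\asymp\log J/J$.

For standard normal $X$, symmetry gives $\int_0^\infty\mathbb P(|r+\varsigma X|\le t)\,dr=t$. Hence (A.3) and Chebyshev's inequality give the limiting counts required for regularity. They also give $\#\{j:h_j\le|r_j|/2\}\le C\log J$ whp, which implies the two remaining conditions. Since $\max_j|\xi_j|=O_p(\sqrt{\log J})$, whp every $j\notin I\cup\mathcal C$ has $\operatorname{sign}(r_j)\tilde r_j\ge\delta/2$.

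In both cases, allocations with $\tilde L=O(\tau)$ are encoded by pairs $(x,\omega)$. They satisfy $\tilde L=R_h(x)+\mu^\circ\cdot U$ and $U=O(\tau)$. Also, only $O(\log J)$ plants have $h_j\le\log J/J$, and changing any other plant outside $I$ contributes at least that much to $\tilde L$. Thus whp
$$\|\pi-\pi^\circ\|_1\le C\,\frac{J}{\log J}\big(\tau+\tilde L(\pi)\big)\qquad\text{for all }\pi\in\Pi.\tag{A.7}$$

**(a)** Apply Lemma A.2(ii) to the box with $0\le y\le K$, $\theta U\in[0,1]^m$, and $\theta^a|D_s|\in[1,2]$ with prescribed signs. Its limiting probability of being empty tends to zero as $K\to\infty$. A point in it is affordable, has $\tilde L=(\gamma_a^2+o(1))\tau$, and has $|D_s|\asymp(\log J/J)^a$.

**(b)** We may assume $\eta<\gamma_a^2$ in the second claim. By Lemma A.2(i), at most $J^{\gamma_a-c}$ vectors $x$ have $R_h(x)\le(\gamma_a^2-\eta)\tau$. By (A.2), a nonzero one has $\|D\|\le J^{-a}$ and $U=O(\tau)$ with probability $O(J^{-ga}\tau^m)=J^{-\gamma_a+o(1)}$. Lemma A.1(ii) excludes $x=0$, and a union bound proves the claim. The first claim is trivial for $m=0$. Otherwise the same argument applies to the last $m$ coordinates alone.

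**(c)** Put $\varepsilon=\tau/\sqrt{\log J}$. The subarray of $(|r_j|)$ with $|r_j|\le\varepsilon$ is still regular. Call $w\in\mathbb R^d$ *covered* if some $(x,\omega)$, with $x$ supported on this subarray, satisfies
$$\sum_j|r_j|x_j\le(d^2+\eta/2)\tau,\qquad |w(x,\omega)-w|\le\varepsilon .$$
Apply Lemma A.2(ii) with $a=1$ and offsets $w_\omega-w$. Since $\theta\varepsilon\to\infty$, every bounded sequence of targets at distance at least $\log^{-d-1}J$ from the offsets is covered whp. By Fubini's theorem, the uncovered part of any fixed ball has volume $o_p(1)$.

At least $c\log^{3/2}J$ further plants have $\varepsilon<|r_j|\le2\varepsilon$. Condition on the marks of the subarray. Whp, for each $w$ in a fixed ball, the events "$w-z_j$ is covered" for these further plants are independent and have probability at least $1/2$. An $\varepsilon$-net of the ball has polynomial size. By a union bound, whp every net point $w$ has some $w-z_j$ covered.

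Given $\pi$ as in (c), choose a net point within $\varepsilon$ of $(D(\pi),-2\varepsilon\mathbf 1)$. The covering pair, together with a change at plant $j$, gives an affordable $\pi'$ with
$$D(\pi')-D(\pi)=O(\varepsilon),\qquad L(\pi')\le(d^2+\eta/2)\tau+O(\varepsilon).$$
Since $\varepsilon=o(\tau)$, (2) shows that $\pi'$ dominates $\pi$.

**(d)** Suppose $\pi'$ dominates such a $\pi$. Then $L(\pi')\le L(\pi)\le\gamma'^2\tau$. The vector $B(\pi')-B(\pi)$ is nonnegative with weighted sum $O(\tau)$, so $w(x',\omega')-w(x,\omega)=O(\tau)$. Both vectors $w$ are polynomially small. By Lemma A.1(ii), $x$ and $x'$ are distinct and nonzero, hence linearly independent.

Apply Lemma A.2(i) to $h$ for $x$, and to $(|r_j|)$ for $x'$. By (A.2), the expected number of such pairs is at most
$$J^{\gamma_a+\eta+\gamma'+o(1)}\cdot J^{-g(a-\eta)}\tau^m\cdot\tau^d=J^{\gamma'-d+(g+1)\eta+o(1)}\to0.\qquad∎$$

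### A.4 Proof of Lemma 2

Let $\tilde\pi_j=\mathbf 1\{\tilde r_j>0\}$. From the definitions, whp
$$L(\hat\pi)-\tilde L(\hat\pi)=\sum_{j\in\mathcal C}|r_j|\mathbf 1\{h_j<0\}+n^{-1/2}\,\nu^\circ\cdot\sum_{j\notin I}(\hat\pi_j-\tilde\pi_j)\xi_j.\tag{A.8}$$

**First term.** By (A.3), its mean given the environment is asymptotic to
$$2\rho J\int_0^\infty t\,\mathbb P(\varsigma X>t)\,dt=\rho J\varsigma^2/2\sim v\tau .$$
Its conditional variance is $O(J\varsigma^3)=o(\tau^2)$.

**Second term.** Let $\mathcal S=\{j:|\hat u_j-\lambda^*\cdot\hat\zeta_j|\le J^{-1/3}\}$. This set is determined by the data, and whp contains $I\cup\mathcal C$.

The density of $(\hat u_j,\hat\zeta_j,\xi_j)$ is the Gaussian density of $\xi_j$ times a translate of $f$ by $O(n^{-1/2}|\xi_j|)$. By (P3), removing the translation on the slab defining $\mathcal S$ changes this density by $O(n^{-1/2}J^{-1/3})$ in $L^1$. The sum of these errors over $j$ is $o(1)$. We may therefore treat $(\xi_j)_{j\in\mathcal S}$ as i.i.d. $N(0,\Omega)$ given the data and the procedure's randomization.

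The vector $\tilde\pi$ is not determined by the data, so we place it in a small family that is. Let $\mathcal P$ consist of the vectors $(\mathbf 1\{\hat u_j>\lambda\cdot\hat\zeta_j\})_j$, $\lambda\in\mathbb R^d$, that differ from $\hat\pi$ in at most $\log^{3/2}J$ places, all in $\mathcal S$.

Work on the event in the lemma. By (A.7) for the smaller of the two depths, $\hat\pi$ differs from $\pi^\circ$ in $O(\log J)$ places, all in $I\cup\mathcal C$. By regularity of $h$, so does $\tilde\pi$. Hence $\tilde\pi\in\mathcal P$, and every member of $\mathcal P$ differs from $\pi^\circ$ in at most $2\log^{3/2}J$ places.

Choose $c_1$ so small that, whp, no $\lambda$ with $|\lambda-\lambda^\circ|\le c_1\delta$ changes a plant outside $I\cup\mathcal C$. These $\lambda$ produce $O((|\mathcal C|+d)^d)$ sign patterns. Now let $\lambda=\lambda^\circ+te$ with $|e|=1$ and $t>c_1\delta$. For $j\in\mathcal C$,
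$$\operatorname{sign}(r_j)(\hat u_j-\lambda\cdot\hat\zeta_j)=h_j+t\,(e\cdot z_j+o_p(1)),$$
uniformly. This is negative whenever $e\cdot z_j\le-c_2$ and $|r_j|\le c_1c_2\delta/2$. For small $c_2$, symmetry and boundedness of $\phi$ give $\inf_e\mathbb P(e\cdot z_j\le-c_2)\ge1/4$. By Lemma A.1(iii) and the uniform law of large numbers for halfspaces, whp at least $c\log^3J$ plants qualify for every $e$. Such $\lambda$ contribute nothing to $\mathcal P$.

Thus $|\mathcal P|\le\log^{4d}J$, apart from an event of vanishing probability. When this bound holds, a conditional Gaussian union bound gives
$$\max_{p\in\mathcal P}\Big|\sum_j(\hat\pi_j-p_j)\xi_j\Big|=O_p\big(\log^{3/4}J\,\sqrt{\log\log J}\big)=o_p(\log J).$$
The terms with $j\in I$ are $O_p(1)$. Since $n^{-1/2}\asymp\log J/J$, the second term of (A.8) is $o_p(\tau)$. ∎

### A.5 Proof of Theorem 1

**Convergence of benefits.** Use Lemma A.2 with $h_j=|r_j|$ and $a=1$. Map each $\pi\in\Pi$ to $\beta=\theta B(\pi)-(\theta V-y_0)\mathbf 1$. Write $w=(w',w'')=(\theta D,-\theta U)$ and $t=y-\mu^\circ\cdot w''=\theta L-y_0$. By (2),
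$$\beta_s=-t+\nu^\circ\cdot w'-w'_s,\qquad \nu^\circ\cdot\beta=-t .$$
Affordability means $w''\le0$. Integrating $e^y=e^{t+\mu\cdot w''}$ over that region shows that the limiting intensity of $\beta$ is $\Lambda'e^{-\nu\cdot\beta}$, where $\Lambda'$ is a constant multiple of $\Lambda$.

If $\beta\in[-K,\infty)^{g+1}$, then $L=O(\tau)$, so the allocation is encoded. Moreover $y\le t\le K$, $|w'|\le C(K-t)$ and $|w''|\le C(t-y)$. Hence $|w|\le C(K-y)$. Lemma A.2(iii) controls the part of this region with very negative $y$, and Lemma A.2(ii) handles the bounded remainder. The finite configuration in each such orthant therefore converges in law.

**Pareto optimal points.** Whether a point of the orthant is maximal depends only on the configuration in the orthant. Call $\max_s\beta_s-\min_s\beta_s=\theta J\cdot\mathtt{Disparity}$ the *range* of $\beta$, and fix $r>0$. A point outside the orthant with range at most $r$ has all coordinates below $-K+r$. It is dominated as soon as $(-K+r,\infty)^{g+1}$ contains a point. The limiting probability of that event tends to one as $K\to\infty$.

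In the limit process, almost surely no two points share a coordinate and none has range $0$ or $r$. The probability that some maximal point has range at most $r$ therefore converges. The same argument shows that only finitely many limiting maximal points have range at most $r$. Every nonempty orthant contains a maximal point, so the least range is positive and finite.

A translation along $\mathbf 1$ removes $\Lambda'$ and preserves both ranges and domination. Hence $\theta J\cdot\mathtt{Disparity}^*\Rightarrow\Xi$.

**Two subgroups.** Order the maximal points by $\beta_0$, so that $\beta_0-\beta_1$ increases along them. Points $o+(0,p)$ and $o+(q,0)$, with $p,q>0$, are consecutive maximal points exactly when the open quadrant above $o$ is empty. That quadrant has intensity mass $e^{-\nu\cdot o}/(\nu_0\nu_1)$.

Count consecutive pairs across which $\beta_0-\beta_1$ jumps from below $-t$ to above $t$. Apply the Mecke formula in the coordinates $y=\nu\cdot o$ and $o_0-o_1$, whose Jacobian is one. The expected count is
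$$\int_{\mathbb R}e^{-2y-e^{-y}/(\nu_0\nu_1)}dy\int_0^\infty\!\!\int_0^\infty e^{-\nu_1p-\nu_0q}(p+q-2t)_+\,dp\,dq=\frac{\nu_1^2e^{-2\nu_0t}-\nu_0^2e^{-2\nu_1t}}{\nu_1-\nu_0}.$$
There is at most one such pair. At $t=0$ the expectation is one, so a pair straddling zero exists almost surely. For general $t$, the expectation is therefore $\mathbb P(\Xi>t)$. ∎

### A.6 Proof of Theorem 2

Under (Est1), let $\tilde L=L$ and $D^\dagger=D$. Under (Est2), let $\tilde L$ be the estimated depth and $D^\dagger=\hat D$. Uniformly over $\pi\in\Pi$ and weights $\nu'$,
$$\nu'\cdot\hat B(\pi)=k(\nu')-\tilde L(\pi)+(\nu^\circ-\nu')\cdot D^\dagger(\pi)+o_p(1)\big(\tau+\tilde L(\pi)\big),\tag{A.9}$$
where $k(\nu')$ does not depend on $\pi$. Under (Est1), this follows from (2) and (A.7), because each estimation error is $O_p(1/J)$. Under (Est2), the only remainder is $\sum_{j\in I}\pi_j\tilde r_j=o_p(\tau)$.

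Under (Est1), $\hat D-D=O_p(J^{-a})$ uniformly over $\Pi$. Under (Est2), split the error into its value at $\pi^\circ$ and the rest. Then (A.7) gives $\|\hat D-D\|\le J^{-1/2+o_p(1)}$, uniformly over allocations with $\tilde L=O(\tau)$.

**Step 1: an admitted allocation with small disparity.** Let $\nu'$ be the grid point nearest $\nu^\circ$. We have $\|D^\dagger(\pi)\|\le O_p(1)+C\|\pi-\pi^\circ\|_1$. By (A.7), the third term of (A.9) is absorbed into the remainder. Lemma 1(b) then shows that, for fixed $\eta>0$, whp every $\pi$ with $\tilde L(\pi)\le(m^2+\alpha-\eta)\tau$ is admitted.

If $a>0$, apply Lemma 1(a) with exponents increasing to $a$. This gives $\|\hat D(\hat\pi_\epsilon)\|\le J^{-a+o_p(1)}$. If $a=0$, the maximizer of $\nu'\cdot\hat B$ is admitted. It has depth $O_p(\tau)$ by (A.9) and Lemma 1(a), so (A.7) gives the same bound. In every case,
$$\|D^\dagger(\hat\pi_\epsilon)\|\le J^{-a+o_p(1)}.\tag{A.10}$$

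**Step 2: nearly fair admitted allocations have small depth.** Fix $\eta>0$. Suppose $\pi$ is admitted by any grid point $\nu'$, and $\|D^\dagger(\pi)\|\le J^{-\eta}$. Take $0<a'<\min(\eta,1/2)$. Among the allocations from Lemma 1(a) with exponent $a'$, choose $\pi'$ in an orthant containing $(\nu_s^\circ-\nu_s')_{s\ge1}$. Then
$$(\nu^\circ-\nu')\cdot\big(D^\dagger(\pi')-D^\dagger(\pi)\big)\ge0 .$$
Admission gives $\nu'\cdot\hat B(\pi)\ge\nu'\cdot\hat B(\pi')-J\epsilon$. By (A.9), $\tilde L(\pi)\le(\gamma_{a'}^2+\alpha+o_p(1))\tau$. Since $a'$ can be arbitrarily small,
$$\tilde L(\pi)\le(\gamma_a^2+o_p(1))\tau\tag{A.11}$$
uniformly over such $\pi$.

**Step 3: conclusion.** If $a=0$, then (A.11) and Lemma 1(b) rule out $\|D(\hat\pi_\epsilon)\|\le J^{-\eta}$ for each fixed $\eta>0$. Together with (A.10), this proves the claim.

If $a>0$, then (A.10) allows us to apply (A.11) to $\hat\pi_\epsilon$. The bound in (A.10) therefore holds for $D$ as well. By Lemma 1(b), both bounds are tight:
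$$\|D(\hat\pi_\epsilon)\|=J^{-a+o_p(1)},\qquad \tilde L(\hat\pi_\epsilon)=(\gamma_a^2+o_p(1))\tau .$$
Using Lemma 2 under (Est2), we obtain $L(\hat\pi_\epsilon)=(m^2+\alpha+v+o_p(1))\tau$ in both cases.

If $m^2+\alpha+v>d^2$, Lemma 1(c) shows that the output is dominated whp. If $m^2+\alpha+v<d^2$, choose $\gamma'$ with $m^2+\alpha+v<\gamma'^2<d^2$. Lemma 1(d), with small $\eta$, shows that the output is Pareto optimal whp. ∎

### A.7 Proof of Theorem 3

**(i)** A procedure can add independent Gaussian noise to its data. The case $v=\infty$ therefore reduces to a large finite $v$, and we assume $v<\infty$.

Choose $\eta>0$ with $\gamma_a^2+v>d^2+3\eta$. Apart from an event of vanishing probability, a successful $\hat\pi$ has $L(\hat\pi)\le(d^2+\eta)\tau$, by Lemma 1(c). Lemma 2 then applies. Together with Lemma 1(b), whose first claim covers $a=0$, it gives
$$L(\hat\pi)\ge\tilde L(\hat\pi)+(v-\eta)\tau\ge(\gamma_a^2+v-2\eta)\tau .$$
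These two bounds contradict each other.

**(ii)** Choose $a'\in(a,1/2)$ with $\gamma_{a'}^2+v<d^2$, and apply Theorem 2 with $\alpha=\gamma_{a'}^2-m^2$.

Setting $a=0$ and solving $v=d^2-m^2$ for $n$ gives $n_c$. ∎
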